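\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\scal}[2]{\left\langle{#1}\mid{#2}\right\rangle}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\KKK}{\boldsymbol{\mathcal K}}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\AAA}{\boldsymbol A}
\newcommand{\BB}{\boldsymbol B}
\newcommand{\SSS}{\boldsymbol S}
\newcommand{\MM}{\boldsymbol M}
\newcommand{\TT}{\boldsymbol T}
\newcommand{\xx}{\boldsymbol x}
\newcommand{\yy}{\boldsymbol y}
\newcommand{\mm}{\boldsymbol m}
\newcommand{\bb}{\boldsymbol b}
\newcommand{\cc}{\boldsymbol c}
\newcommand{\dd}{\boldsymbol d}
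\newcommand{\ee}{\boldsymbol e}
\newcommand{\hh}{\boldsymbol h}
\newcommand{\sss}{\boldsymbol s}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bze}{\boldsymbol\zeta}
\newcommand{\ox}{\overline x}
\newcommand{\ou}{\overline u}
\newcommand{\ov}{\overline v}
\newcommand{\oa}{\overline a}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}
\numberwithin{equation}{section}
\renewcommand\theenumi{(\roman{enumi})}
\renewcommand\labelenumi{\theenumi}

\title{A necessary and sufficient condition for one operator to force strong convergence of primal-dual backward reflected forward splitting}
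\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The primal iterates of the primal-dual backward reflected forward method converge strongly when the primal operator is uniformly monotone at the solution, whatever the dual data are. We determine how far this hypothesis can be weakened. In the step-size range of the method, a primal operator forces strong convergence for all dual data if and only if it satisfies a pointwise form of Browder's condition (S). Given any maximally monotone operator that violates the condition and any coupling operator that is bounded below, we construct a continuous convex function for which the problem has a unique Kuhn--Tucker point and strong convergence fails on an open set of starting points. One function serves for every splitting of the operator and every admissible step size. We also characterize when the inputs of the resolvent are forced to converge strongly. Contrary to an earlier claim, even strong monotonicity does not suffice for this. For convex minimization, the conditions become Kadec--Klee properties.
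\end{abstract}

\section{Introduction}
Primal-dual splitting methods treat a composite monotone inclusion and its dual as one inclusion in a product space. The monotone+skew method of \cite{BAC}, its extension to parallel sums in \cite{CP}, and the forward-backward type method of \cite{Vu} generate weakly convergent iterates. In each of them, a block of variables converges strongly when an operator acting on that block is uniformly monotone. The method of \cite{VPN} combines the reflected step of \cite{MT} with the backward-forward ordering of \cite{APR}, and it needs uniform monotonicity only of the sum of the operators acting on the block. For some related schemes, the weaker hypothesis of demiregularity is enough \cite{ABC}.

Some hypothesis is needed. Convergence can be merely weak for gradient flows \cite{Baillon}, the proximal point algorithm \cite{Guler,BMR}, alternating projections \cite{Hundal}, the Douglas--Rachford algorithm \cite{BuiC} and the Chambolle--Pock algorithm \cite{BMSW}. These counterexamples use operators designed for the purpose, so they say nothing about an operator given in advance. We have not found in the literature a condition on a given operator that is shown to be both necessary and sufficient. This paper provides one in the framework of \cite{VPN}.

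\begin{problem}\label{p:1}
Let $\HH,\GG_1,\ldots,\GG_m$ be real Hilbert spaces. The \emph{primal data} are a vector $z\in\HH$ and three operators on $\HH$: a maximally monotone $A$, a $\beta_0$-cocoercive $B$, and a monotone $\mu_0$-Lipschitzian $Q$, where $\beta_0>0$ and $\mu_0\geq0$. The \emph{dual data} are $m\geq1$, the spaces $\GG_i$, vectors $r_i\in\GG_i$, bounded linear operators $L_i\colon\HH\to\GG_i$ that are not all zero, and operators $A_i,B_i,Q_i$ on $\GG_i$ of the same three kinds, with constants $\beta_i,\mu_i$. Put
\[
M=A+B+Q\quad\text{and}\quad M_i=A_i+B_i+Q_i .
\]
The task is to find a \emph{Kuhn--Tucker point}, that is, a point $(\ox,\ov_1,\ldots,\ov_m)$ such that
\begin{equation}\label{e:KT}
z-\sum_{i=1}^mL_i^*\ov_i\in M\ox\quad\text{and}\quad(\forall i)\quad L_i\ox-r_i\in M_i\ov_i .
\end{equation}
We assume that one exists.
\end{problem}

The algorithm of \cite{VPN} has two primal sequences, the input $x_n$ and the output $y_n$ of the resolvent of $A$. If $M$ is uniformly monotone at $\ox$, then $y_n\to\ox$ by \cite[Theorem 3.4]{VPN}. Under the same hypothesis, \cite[Corollary 3.5]{VPN} states without proof that $(x_n)$ converges strongly too. We fix the primal data and ask when these conclusions hold for \emph{all} dual data for which the step size is admissible.

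The answer is Corollary~\ref{c:iff}. The first conclusion holds exactly when $M$ satisfies a pointwise version of Browder's condition (S) \cite{Browder}. The second holds exactly when, in addition, $A^{-1}$ is demiregular at the relevant point. In particular, \cite[Corollary 3.5]{VPN} is false as stated, and it already fails for the elastic net penalty (Example~\ref{ex:net}).

Sufficiency follows standard lines. The main result is the converse, Theorem~\ref{t:main}, which turns \emph{every} violation of (S) into a counterexample whose only dual term is a continuous convex function. Its proof uses a curve in $\ell^2$ that combines the slow quarter turns of Hundal \cite{Hundal} with the separated time scales of Baillon \cite{Baillon}. The new step is to transplant this curve to the graph of an arbitrary operator, about which nothing is known except along one sequence, and to interpolate a convex function that makes the algorithm follow it.

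Section~\ref{s:2} contains the definitions and the curve. The characterization is proved in Section~\ref{s:3} and specialized to convex minimization in Section~\ref{s:4}.

\section{Notation and Background}\label{s:2}
Our terminology is that of \cite{BC}. We write $\to$ and $\weakly$ for strong and weak convergence, $\gra T$ for the graph of $T$, and $J_T=(\Id+T)^{-1}$. The proper lower semicontinuous convex functions on $\HH$ form the class $\Gamma_0(\HH)$, and $F^*$ is the conjugate of $F$. The canonical basis of $\ell^2$ is $(e_k)_{k\geq1}$.

\begin{definition}\label{d:S}
Let $T\colon\HH\to2^{\HH}$ be monotone and let $(\ox,\ou)\in\gra T$.
\begin{enumerate}
\item A sequence $(p_k,u_k)$ in $\gra T$ is \emph{flat} at $(\ox,\ou)$ if
\[
p_k\weakly\ox,\qquad u_k\weakly\ou,\qquad\scal{p_k-\ox}{u_k-\ou}\to0 .
\]
\item $T$ satisfies (S) at $(\ox,\ou)$ if $p_k\to\ox$ for every such sequence. Thus $T^{-1}$ satisfies (S) at $(\ou,\ox)$ if $u_k\to\ou$ for every such sequence.
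\item $T$ is \emph{demiregular} at $(\ox,\ou)$ if $p_k\to\ox$ whenever $(p_k,u_k)\in\gra T$, $p_k\weakly\ox$ and $u_k\to\ou$.
\end{enumerate}
\end{definition}
Items (ii) and (iii) localize the notions of \cite{Browder} and \cite{ABC} to one point of the graph. Uniform monotonicity at $\ox$ implies (S), and (S) implies demiregularity.

\begin{notation}\label{n:1}
On $\KKK=\HH\oplus\GG_1\oplus\cdots\oplus\GG_m$ define
\begin{align*}
\AAA(y,w_1,\ldots,w_m)&=(Ay-z)\times(A_1w_1+r_1)\times\cdots\times(A_mw_m+r_m),\\
\SSS(y,w_1,\ldots,w_m)&=\Big(Qy+\sum\nolimits_iL_i^*w_i,\;Q_1w_1-L_1y,\ldots,Q_mw_m-L_my\Big),\\
\BB(y,w_1,\ldots,w_m)&=(By,B_1w_1,\ldots,B_mw_m),
\end{align*}
and $\MM=\AAA+\SSS+\BB$. Set
\[
\beta'=\min_{0\leq i\leq m}\beta_i\quad\text{and}\quad\mu=\Big(\sum\nolimits_i\|L_i\|^2\Big)^{1/2}+\max_{0\leq i\leq m}\mu_i .
\]
Then $\AAA$ and $\MM$ are maximally monotone, $\SSS$ is monotone and $\mu$-Lipschitzian, $\BB$ is $\beta'$-cocoercive, and $\zer\MM$ is the set of Kuhn--Tucker points \cite{CP,Vu}.
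\end{notation}

\begin{lemma}\label{l:curve}
There exist $0=\tau_0<\tau_1<\cdots$ with $\tau_j\to+\infty$ and a continuous curve $\lambda\colon[0,+\infty[\,\to\ell^2$, affine on each $I_j=[\tau_{j-1},\tau_j[$, with the following properties. Here $-\omega(t)$ is the right derivative of $\lambda$, $\alpha(t)=\|\omega(t)\|$, and $\psi(t)=\scal{\lambda(t)}{\omega(t)}$.
\begin{enumerate}
\item\label{l:ci} On $I_j$ we have $\alpha=\alpha_j:=2^{-2^j}$, and $\tau_j-\tau_{j-1}\leq1/\alpha_j$.
\item\label{l:cii} The intervals $I_j$ are grouped into consecutive finite stages $k=1,2,\ldots$. During stage $k$, the vectors $\lambda(t)$ and $\omega(t)$ lie in the span of $e_k$ and $e_{k+1}$. The coordinates of $\lambda(t)$ are nonnegative and $0.6\leq\|\lambda(t)\|\leq0.7$.
\item\label{l:ciii} For all $t,t'\geq0$, $\psi(t)\geq0$ and $\scal{\lambda(t)}{\omega(t')}\leq\psi(t)+\alpha(t)^2$.
\end{enumerate}
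In particular, $\lambda(t)$ and $\omega(t)$ have $\ell^1$-norm at most $1$.
\end{lemma}
\begin{proof}
Let $N_k=10\cdot2^k$. List the pairs $(k,\theta)$ with $k\geq1$ and $\theta\in\{i\pi/(2N_k)\mid1\leq i\leq N_k\}$ in lexicographic order. If the $j$th pair is $(k,\theta)$, assign $j$ to stage $k$ and set
\[
\sigma_j=\cos\theta\,e_k+\sin\theta\,e_{k+1},\qquad\nu_j=\sin\theta\,e_k-\cos\theta\,e_{k+1}.
\]
Let $P_0=0.7e_1$, and let $P_j$ be the orthogonal projection of $P_{j-1}$ onto $\RR\sigma_j$. Then $P_j$ is a positive multiple of $\sigma_j$, and $P_{j-1}-P_j=l_j\nu_j$ with $0<l_j<1$. Stage $k$ multiplies the norm by $\cos^{N_k}(\pi/(2N_k))\geq1-\pi^2/(8N_k)$. Hence $\|P_j\|\geq0.7(1-\pi^2/80)>0.6$.

Let $\lambda$ run through the segment $[P_{j-1},P_j]$ with speed $\alpha_j$ during $I_j$, so that $\omega=\alpha_j\nu_j$ there. Every stage has length at least $0.6$, so $\tau_j\to+\infty$. Since $P_j\perp\nu_j$, the norm decreases along each segment and $\psi\geq0$. This gives \ref{l:ci} and \ref{l:cii}.

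Next, $\scal{P_j}{\nu_i}\leq0$ for $j\geq i$. Within one stage, this product is a positive multiple of the sine of an angle in $[-\pi/2,0]$. If $i$ is in stage $k$ and $j$ is in a later stage, then the $k$th coordinate of $P_j$ is zero and the next one is nonnegative. Now let $t\in I_j$ and $t'\in I_i$. The product $\scal{\lambda(t)}{\omega(t')}$ is nonpositive if $i<j$, equals $\psi(t)$ if $i=j$, and is at most $\alpha_i\leq\alpha_j^2$ if $i>j$. This proves \ref{l:ciii}.
\end{proof}

\section{Main results}\label{s:3}
We state the method of \cite{VPN} in the product space.

\begin{algorithm}\label{a:1}
Choose $\gamma>0$, operators $\SSS_n,\BB_n\colon\KKK\to\KKK$, and a starting point $(\xx_{-1},\xx_0)\in\KKK^2$. Put $\yy_{-1}=J_{\gamma\AAA}\xx_{-1}$ and
\begin{equation}\label{e:alg}
(\forall n\in\NN)\quad\left\lfloor
\begin{array}{l}
\yy_n=J_{\gamma\AAA}\xx_n\\
\xx_{n+1}=\yy_n-\gamma(2\SSS_n\yy_n-\SSS_n\yy_{n-1})-\gamma\BB_n\yy_n.
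\end{array}\right.
\end{equation}
We write $\xx_n=(x_n,v_{1,n},\ldots,v_{m,n})$ and $\yy_n=(y_n,w_{1,n},\ldots,w_{m,n})$. Thus $y_n=J_{\gamma A}(x_n+\gamma z)$ and $w_{i,n}=J_{\gamma A_i}(v_{i,n}-\gamma r_i)$. The algorithm is \emph{exact} if $\SSS_n\equiv\SSS$ and $\BB_n\equiv\BB$.
\end{algorithm}

\begin{condition}\label{c:1}
\begin{enumerate}
\item The step size is \emph{admissible}: $\gamma/(2\beta')+2\gamma\mu<1$.
\item The operators $\SSS_n-\SSS$ and $\BB_n-\BB$ are $\kappa_n$-Lipschitzian with $\sum_n\kappa_n<+\infty$. The operators $\SSS_n-\SSS$ have a common zero, and so do the operators $\BB_n-\BB$.
\end{enumerate}
\end{condition}
The hypotheses of \cite[Theorem 3.3]{VPN} imply Condition~\ref{c:1}. For $n\in\NN$, put
\begin{gather*}
\mm_n=\gamma^{-1}(\xx_n-\yy_n)+\SSS\yy_n+\BB\yy_n\in\MM\yy_n,\qquad\sss_n=\SSS\yy_n-\SSS\yy_{n-1},\\
\ee_n=-\gamma\big(2(\SSS_n-\SSS)\yy_n-(\SSS_n-\SSS)\yy_{n-1}+(\BB_n-\BB)\yy_n\big).
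\end{gather*}
Then \eqref{e:alg} yields
\begin{equation}\label{e:rec}
\yy_{n+1}-\yy_n+\gamma\mm_{n+1}=\gamma(\sss_{n+1}-\sss_n)+\gamma(\BB\yy_{n+1}-\BB\yy_n)+\ee_n .
\end{equation}
Both directions of the characterization use the next estimate. It is a variant of the Lyapunov inequality of \cite{MT} in which the reference point is allowed to move.

\begin{lemma}\label{l:track}
Let $\beta>0$ and $\mu'>\mu$ satisfy $\vartheta:=1-\gamma/(2\beta)-2\gamma\mu'>0$. Let $\bb,\cc_n,\dd_n\in\KKK$ and $\varepsilon_n\geq0$ be such that
\begin{equation}\label{e:near}
(\forall n\in\NN)(\forall(\yy,\mm)\in\gra\MM)\quad\scal{\yy-\cc_n}{\mm-\dd_n}\geq\beta\|\BB\yy-\bb\|^2-\varepsilon_n .
\end{equation}
Set $\bxi_n=\yy_n-\cc_n$, $\bb_n=\BB\yy_n-\bb$, $\bze_n=\cc_{n+1}-\cc_n+\gamma\dd_{n+1}$, and
\[
V_n=\|\bxi_n\|^2-2\gamma\scal{\sss_n+\bb_n}{\bxi_n}+\frac{\gamma}{\mu'}\|\sss_n\|^2+2\gamma\beta\|\bb_n\|^2 .
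\]
Then, for every $n\in\NN$, $V_n\geq\vartheta\|\bxi_n\|^2$ and
\begin{equation}\label{e:V}
V_{n+1}+\vartheta\|\bxi_{n+1}-\bxi_n\|^2\leq V_n+2\gamma\varepsilon_{n+1}+\frac{\gamma\mu^2}{\mu'-\mu}\|\cc_{n+1}-\cc_n\|^2+2\|\ee_n-\bze_n\|\,\|\bxi_{n+1}\|.
\end{equation}
\end{lemma}
\begin{proof}
Put $\hh_n=\sss_n+\bb_n$, $H_n=(\gamma/\mu')\|\sss_n\|^2+2\gamma\beta\|\bb_n\|^2$, and $\Delta=\bxi_{n+1}-\bxi_n$. By Young's inequality,
\begin{equation}\label{e:young}
(\forall\bxi\in\KKK)\quad2\gamma|\scal{\hh_n}{\bxi}|\leq H_n+\Big(\gamma\mu'+\frac{\gamma}{2\beta}\Big)\|\bxi\|^2,
\end{equation}
which gives the lower bound on $V_n$. Equation \eqref{e:rec} reads
\[
\Delta+\gamma(\mm_{n+1}-\dd_{n+1})=\gamma(\hh_{n+1}-\hh_n)+\ee_n-\bze_n .
\]
Taking the scalar product with $2\bxi_{n+1}$, we get
\begin{align*}
V_{n+1}-V_n={}&H_{n+1}-H_n-\|\Delta\|^2-2\gamma\scal{\hh_n}{\Delta}\\
&-2\gamma\scal{\bxi_{n+1}}{\mm_{n+1}-\dd_{n+1}}+2\scal{\ee_n-\bze_n}{\bxi_{n+1}}.
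\end{align*}
Apply \eqref{e:young} to $\Delta$ and \eqref{e:near} to $(\yy_{n+1},\mm_{n+1})$. What remains of $H_{n+1}-H_n$ is $(\gamma/\mu')\|\sss_{n+1}\|^2$. Since $\|\sss_{n+1}\|\leq\mu\|\Delta\|+\mu\|\cc_{n+1}-\cc_n\|$, the Cauchy--Schwarz inequality gives
\[
\frac{\|\sss_{n+1}\|^2}{\mu'}\leq\mu\|\Delta\|^2+\frac{\mu^2}{\mu'-\mu}\|\cc_{n+1}-\cc_n\|^2,
\]
and \eqref{e:V} follows.
\end{proof}

The first theorem says that the algorithm always produces flat sequences. The weak convergence statement is that of \cite[Theorem 3.3]{VPN}, and we include its short proof.

\begin{theorem}\label{t:suff}
Under Condition~\ref{c:1}, $(\yy_n)$ converges weakly to a Kuhn--Tucker point $(\ox,\ov_1,\ldots,\ov_m)$. Set $\ou=z-\sum_iL_i^*\ov_i$ and
\[
u_n=\frac{x_n-y_n}{\gamma}+z+(B+Q)y_n,\qquad\eta_{i,n}=\frac{v_{i,n}-w_{i,n}}{\gamma}-r_i+(B_i+Q_i)w_{i,n}.
\]
Then the following hold.
\begin{enumerate}
\item $u_n+\sum_iL_i^*w_{i,n}\to z$, and $(y_n,u_n)$ is flat for $M$ at $(\ox,\ou)$.
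\item For every $i$, $\eta_{i,n}-L_iy_n\to-r_i$, and $(w_{i,n},\eta_{i,n})$ is flat for $M_i$ at $(\ov_i,L_i\ox-r_i)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\cc\in\zer\MM$. Lemma~\ref{l:track} applies with $\beta=\beta'$, $\cc_n=\cc$, $\dd_n=0$, $\bb=\BB\cc$ and $\varepsilon_n=0$. Put $K_n=1+\max_{-1\leq k\leq n}\|\yy_k-\cc\|^2$. By Condition~\ref{c:1}, there is a constant $C$ with $2\|\ee_n\|\,\|\bxi_{n+1}\|\leq C\kappa_nK_{n+1}$. Choose $n_0$ such that $C\sum_{k\geq n_0}\kappa_k\leq\vartheta/2$. Summing \eqref{e:V} gives $\vartheta\|\bxi_n\|^2\leq V_{n_0}+\vartheta K_n/2$ for $n\geq n_0$, so $(\yy_n)$ is bounded.

Consequently $\sum_n\|\ee_n\|<+\infty$, the sequence $(V_n)$ converges, and $\yy_{n+1}-\yy_n\to0$. Thus $\sss_n\to0$, and $\mm_n\to0$ by \eqref{e:rec}. Moreover $\beta'\|\bb_n\|^2\leq\scal{\bxi_n}{\mm_n}\to0$. Hence $\|\yy_n-\cc\|$ converges. Every weak cluster point of $(\yy_n)$ lies in $\zer\MM$ because $\MM$ is maximally monotone. By Opial's lemma, $\yy_n\weakly\overline{\yy}=(\ox,\ov_1,\ldots,\ov_m)\in\zer\MM$.

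We have $u_n\in My_n$ and $\eta_{i,n}\in M_iw_{i,n}$. The components of $\mm_n$ are $u_n-z+\sum_iL_i^*w_{i,n}$ and $\eta_{i,n}+r_i-L_iy_n$, which gives the stated strong limits and the weak limits of $u_n$ and $\eta_{i,n}$. Finally, the coupling terms cancel in
\[
\scal{\yy_n-\overline{\yy}}{\mm_n}=\scal{y_n-\ox}{u_n-\ou}+\sum_{i=1}^m\scal{w_{i,n}-\ov_i}{\eta_{i,n}-(L_i\ox-r_i)}.
\]
The left side tends to $0$, and each term on the right is nonnegative. So each of them tends to $0$.
\end{proof}

The second theorem is the converse: the defect of any flat sequence is reproduced by the algorithm, up to a factor $2$. Recall that $L$ is bounded below if and only if $L^*$ is surjective.

\begin{theorem}\label{t:main}
Let $M\colon\HH\to2^{\HH}$ be maximally monotone, let $z\in\HH$, and let $L\colon\HH\to\GG$ be a nonzero bounded linear operator that is bounded below. Let $(p_k,u_k)$ be flat for $M$ at $(\ox,\ou)$, with
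\[
\|p_k-\ox\|\to\rho_1\quad\text{and}\quad\|u_k-\ou\|\to\rho_2,
\]
and let $\ov\in\GG$ satisfy $L^*\ov=z-\ou$. Then there is a continuous convex function $g\colon\GG\to\RR$ such that the following hold for the dual data
\begin{equation}\label{e:data}
m=1,\quad\GG_1=\GG,\quad L_1=L,\quad r_1=0,\quad A_1=\partial g^*,\quad B_1=Q_1=0 .
\end{equation}
\begin{enumerate}
\item\label{t:mi} The only Kuhn--Tucker point is $(\ox,\ov)$.
\item\label{t:mii} For every decomposition $M=A+B+Q$ as in Problem~\ref{p:1} and every $\gamma>0$ with $\gamma/(2\beta_0)+2\gamma(\mu_0+\|L\|)<1$, there is a nonempty open set of starting points from which the exact algorithm satisfies $(y_n,w_{1,n})\weakly(\ox,\ov)$ and
\begin{equation}\label{e:low}
\liminf_{n\to\infty}\|y_n-\ox\|\geq\frac{\rho_1}{2},\qquad\liminf_{n\to\infty}\|L^*(w_{1,n}-\ov)\|\geq\frac{\rho_2}{2}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
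For the data \eqref{e:data}, $\MM(y,w)=(My-z+L^*w)\times(\partial g^*(w)-Ly)$. Suppose that $g_0$ has been constructed for the operator $M(\ox+\cdot)-\ou$ with $z=0$ and $\ov=0$. Then the choice $g=g_0(\cdot-L\ox)+\scal{\cdot}{\ov}$ translates the corresponding operator $\MM$ by $(\ox,\ov)$. Hypothesis \eqref{e:near} is invariant under such translations. We may therefore assume that $\ox=\ou=z=0$ and $\ov=0$.

Let $R=L(L^*L)^{-1}$, so that $L^*R=\Id$. Take $\lambda,\omega,\alpha,\psi$ from Lemma~\ref{l:curve}. We omit the argument $t$, and a prime on these functions means evaluation at a second time $t'$. Implied constants never depend on $t$ or $t'$.

\medskip\noindent\emph{Step 1: a subsequence.}
Let $\GG_0$ be the closed span of the vectors $Lp_k$ and $Ru_k$, and let $(o_i)$ be a finite or countable orthonormal basis of $\GG_0$. The quadratic form
\[
q(\eta)=\sum_i2^{-i}\scal{\eta}{o_i}^2+\operatorname{dist}(\eta,\GG_0)^2
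\]
is continuous and vanishes only at $0$. Since $Lp_k$ and $Ru_k$ are weakly null in $\GG_0$, we have $q(Lp_k)+q(Ru_k)\to0$.

Let $\delta_k$ be the smallest value of $\alpha^2$ during stage $k$. Pass to a subsequence along which $\|Ru_k\|$ has a limit $\rho_3$. By flatness, we can extract a further subsequence, term by term, such that for all $1\leq i\leq k$ each of the numbers
\begin{gather*}
|\scal{p_i}{u_k}|,\qquad|\scal{p_k}{u_i}|,\qquad q(Lp_k)+q(Ru_k),\qquad|\scal{p_i}{p_k}-\rho_1^2\scal{e_i}{e_k}|,\\
|\scal{u_i}{u_k}-\rho_2^2\scal{e_i}{e_k}|,\qquad|\scal{Ru_i}{Ru_k}-\rho_3^2\scal{e_i}{e_k}|
\end{gather*}
is at most $\delta_k$. If $t$ belongs to stage $k$, then $\delta_{k+1}\leq\delta_k\leq\alpha(t)^2$. Hence, if $i$ is one of the two coordinates in use at time $t$ and $k$ is one of those in use at time $t'$, then
\begin{equation}\label{e:delta}
\delta_{\max\{i,k\}}\leq\alpha^2+\alpha'^2 .
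\end{equation}

\medskip\noindent\emph{Step 2: the function $g$.}
For finitely supported $a\in\ell^2$, write $p[a]=\sum_ka_kp_k$ and $u[a]=\sum_ka_ku_k$. Define the bounded curves
\[
\widehat w=Rp[\omega]-Ru[\lambda]\quad\text{and}\quad\widehat\eta=Lp[\lambda]-Ru[\omega].
\]
From $L^*R=\Id$, Step 1 and \eqref{e:delta}, we obtain
\begin{align*}
\scal{\widehat\eta(t)}{\widehat w(t')}
&=\scal{p[\lambda]}{p[\omega']}-\scal{p[\lambda]}{u[\lambda']}+\scal{Ru[\omega]}{Ru[\lambda']}-\scal{Ru[\omega]}{Rp[\omega']}\\
&=\rho_1^2\scal{\lambda}{\omega'}+\rho_3^2\scal{\omega}{\lambda'}+O(\alpha^2+\alpha'^2).
\end{align*}
Here the fourth product was bounded by $O(\alpha\alpha')$. By Lemma~\ref{l:curve}\ref{l:ciii}, there is $C_0>0$ such that, for all $t$ and $t'$,
\begin{align}
\scal{\widehat\eta(t)}{\widehat w(t')}&\leq(\rho_1^2\psi+C_0\alpha^2)+(\rho_3^2\psi'+C_0\alpha'^2),\label{e:off}\\
\scal{\widehat\eta(t)}{\widehat w(t)}&\geq(\rho_1^2+\rho_3^2)\psi-C_0\alpha^2.\label{e:diag}
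\end{align}
Define
\[
g_1(\eta)=\max\Big\{0,\ \sup_{t\geq0}\big(\scal{\eta}{\widehat w(t)}-\rho_3^2\psi(t)-C_0\alpha(t)^2\big)\Big\},\qquad g_2=g_1+q,\qquad g=(g_2^*+q)^*.
\]
The function $g_1$ is convex, Lipschitzian and nonnegative, and $g_1(0)=0$ because $\psi\geq0$. Hence $g_2^*\geq0=g_2^*(0)$, and
\[
0\leq g\leq g_1+q,\qquad q\leq g^*=g_2^*+q\leq g_1^*+q .
\]
In particular, $g$ is finite and continuous.

By \eqref{e:off}, $g_1(\widehat\eta)\leq\rho_1^2\psi+C_0\alpha^2$. By the definition of $g_1$, $g_1^*(\widehat w)\leq\rho_3^2\psi+C_0\alpha^2$. By Step 1 and the convexity of $q$, $q(\widehat\eta)+q(\widehat w)=O(\alpha^2)$. Together with \eqref{e:diag}, these bounds give
\begin{equation}\label{e:gap}
0\leq g(\widehat\eta)+g^*(\widehat w)-\scal{\widehat\eta}{\widehat w}=O(\alpha^2).
\end{equation}

\medskip\noindent\emph{Step 3: proof of \ref{t:mi}.}
Since $\nabla q(0)=0$, we have $\partial g^*(0)=\partial g_2^*(0)=\operatorname{Argmin}g_2=\{0\}$. So $(0,0)$ is a Kuhn--Tucker point. Let $(y,w)$ be any Kuhn--Tucker point. Then $-L^*w\in My$ and $0\in M0$, so $\scal{Ly}{w}\leq0$. Since $Ly\in\partial g^*(w)$, it follows that
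\[
q(w)\leq g(Ly)+g^*(w)=\scal{Ly}{w}\leq0 .
\]
Thus $w=0$. Then $Ly\in\partial g^*(0)=\{0\}$, and $y=0$.

\medskip\noindent\emph{Step 4: a curve close to $\gra\MM$.}
Now fix the decomposition of $M$ and the step size $\gamma$. With $\beta_1=\beta_0$ and $\mu_1=0$, this step size is admissible. Choose $\beta<\beta_0$ and $\mu'>\mu$ with $\vartheta>0$. Set $\bb=(B0,0)$ and
\[
\cc(t)=(p[\lambda],\widehat w),\qquad\dd(t)=(p[\omega],-Ru[\omega])=(u[\lambda]+L^*\widehat w,\ \widehat\eta-Lp[\lambda]).
\]
Let $(\yy,\mm)\in\gra\MM$. Write $\yy=(y,w)$ and $\mm=(u+L^*w,\eta-Ly)$ with $u\in My$ and $\eta\in\partial g^*(w)$. Then
\begin{equation}\label{e:split}
\scal{\yy-\cc(t)}{\mm-\dd(t)}=\scal{y-p[\lambda]}{u-u[\lambda]}+\scal{w-\widehat w}{\eta-\widehat\eta}.
\end{equation}
Use $\scal{w}{\eta}=g(\eta)+g^*(w)$, and apply the Fenchel--Young inequality to the two mixed products. This shows that the last term of \eqref{e:split} is at least $\scal{\widehat\eta}{\widehat w}-g(\widehat\eta)-g^*(\widehat w)$, which is $O(\alpha^2)$ by \eqref{e:gap}.

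For the other term, put $p_0=u_0=0$ and $\lambda_0=1-\sum_{k\geq1}\lambda_k\geq0$. The identity behind the transportation formula of \cite{BSS} gives
\begin{align*}
\scal{y-p[\lambda]}{u-u[\lambda]}
&=\sum_{k\geq0}\lambda_k\scal{y-p_k}{u-u_k}-\sum_{k\geq1}\lambda_k\scal{p_k}{u_k}+\scal{p[\lambda]}{u[\lambda]}\\
&\geq\beta_0\sum_{k\geq0}\lambda_k\|By-Bp_k\|^2-2\alpha^2 .
\end{align*}
Whenever $\lambda_k\neq0$, we have $\beta_0\|Bp_k-B0\|^2\leq\scal{p_k}{u_k}\leq\alpha^2$. In addition,
\[
\beta\|By-B0\|^2\leq\beta_0\|By-Bp_k\|^2+\frac{\beta\beta_0}{\beta_0-\beta}\|Bp_k-B0\|^2 .
\]
So there is $C_1$ such that
\begin{equation}\label{e:near2}
(\forall t\geq0)(\forall(\yy,\mm)\in\gra\MM)\quad\scal{\yy-\cc(t)}{\mm-\dd(t)}\geq\beta\|\BB\yy-\bb\|^2-C_1\alpha(t)^2 .
\end{equation}

\medskip\noindent\emph{Step 5: the algorithm follows the curve.}
For $N\in\NN$, set $t_n=(N+n)\gamma$, $\cc_n=\cc(t_n)$, $\dd_n=\dd(t_n)$ and $\varepsilon_n=C_1\alpha(t_n)^2$. Then \eqref{e:near} holds. The curve $\cc$ is the sum of $(p[\lambda],-Ru[\lambda])$, which is continuous with right derivative $-\dd$, and of $(0,Rp[\omega])$, which is constant on each $I_j$. Both $\dd$ and $Rp[\omega]$ are $O(\alpha)$, and $\alpha$ is nonincreasing. Hence $\|\cc_{n+1}-\cc_n\|$ and $\|\bze_n\|$ are $O(\alpha(t_n))$, and $\bze_n=0$ when $t_n$ and $t_{n+1}$ lie in the same interval $I_j$.

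Each $I_j$ contains at most $1+1/(\gamma\alpha_j)$ of the times $t_n$, and at most one of these has $t_{n+1}\notin I_j$. Since $\sum_j\alpha_j<+\infty$, the quantity
\begin{equation}\label{e:Sigma}
\Sigma_N=\sum_{n\in\NN}\big(\varepsilon_n+\|\cc_{n+1}-\cc_n\|^2+\|\bze_n\|\big)
\end{equation}
is the tail of a convergent series. Thus $\Sigma_N\to0$ as $N\to\infty$.

Let $\yy^\circ=J_{\gamma\MM}(\cc_0+\gamma\dd_0)$. Applying \eqref{e:near} to $\yy^\circ$ and $\dd_0-(\yy^\circ-\cc_0)/\gamma\in\MM\yy^\circ$, we get
\[
\gamma^{-1}\|\yy^\circ-\cc_0\|^2+\beta\|\BB\yy^\circ-\bb\|^2\leq\varepsilon_0 .
\]
Since $\yy^\circ\in\dom\AAA$, there is a starting point for which $\yy_{-1}=\yy_0=\yy^\circ$. For this starting point, $V_0=O(\varepsilon_0)$. For any starting point, put $X_n=\max_{0\leq k\leq n}\|\bxi_k\|$. Summing \eqref{e:V} with $\ee_n=0$ gives
\[
\vartheta X_n^2\leq V_0+C_2\Sigma_N+2\Sigma_NX_n,
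\]
where $C_2$ is independent of $n$ and $N$. The number $V_0$ depends continuously on the starting point. Therefore, for every $\delta>0$, there are $N$ and a nonempty open set of starting points for which
\begin{equation}\label{e:shadow}
\sup_{n\in\NN}\|\yy_n-\cc_n\|\leq\delta .
\end{equation}

By Step 1, $\|p[\lambda]\|^2=\rho_1^2\|\lambda\|^2+O(\alpha^2)$ and $\|u[\lambda]\|^2=\rho_2^2\|\lambda\|^2+O(\alpha^2)$. Also $L^*\widehat w=-u[\lambda]+O(\alpha)$. Since $\|\lambda\|\geq0.6$ and $\alpha(t)\to0$, the two lower limits in \eqref{e:low} are at least $0.6\rho_1-\delta$ and $0.6\rho_2-\|L\|\delta$. Taking $\delta$ small proves \eqref{e:low}; an inequality with $\rho_i=0$ is trivial. Weak convergence to $(\ox,\ov)$ follows from Theorem~\ref{t:suff} and \ref{t:mi}.
\end{proof}

Fix the primal data, a point $(\ox,\ou)\in\gra M$, and $\gamma>0$ with $\gamma/(2\beta_0)+2\gamma\mu_0<1$. A \emph{run through} $(\ox,\ou)$ is an execution of Algorithm~\ref{a:1} with this $\gamma$, for any dual data, approximations and starting point, such that Condition~\ref{c:1} holds, $y_n\weakly\ox$, and $z-\sum_iL_i^*w_{i,n}\weakly\ou$.

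\begin{corollary}\label{c:iff}
Put $\oa=\ou-B\ox-Q\ox$. Then the following hold.
\begin{enumerate}
\item\label{c:i} $y_n\to\ox$ in every run through $(\ox,\ou)$ if and only if $M$ satisfies {\rm(S)} at $(\ox,\ou)$.
\item\label{c:ii} $(\sum_iL_i^*w_{i,n})$ converges strongly in every run through $(\ox,\ou)$ if and only if $M^{-1}$ satisfies {\rm(S)} at $(\ou,\ox)$.
\item\label{c:iii} $(x_n)$ converges strongly in every run through $(\ox,\ou)$ if and only if $M$ satisfies {\rm(S)} at $(\ox,\ou)$ and $A^{-1}$ is demiregular at $(\oa,\ox)$.
\end{enumerate}
The equivalences remain true if one considers only exact runs with dual data \eqref{e:data}, $g$ continuous and convex, and a unique Kuhn--Tucker point.
\end{corollary}
\begin{proof}
In \ref{c:i} and \ref{c:ii}, sufficiency follows from Theorem~\ref{t:suff}. If the condition fails, some flat sequence has a subsequence along which $\rho_1$ and $\rho_2$ exist, with $\rho_1>0$ in case \ref{c:i} and $\rho_2>0$ in case \ref{c:ii}. Apply Theorem~\ref{t:main} with $L=c\Id$, where $c>0$ is so small that $\gamma$ is admissible.

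For \ref{c:iii}, note that $y_n=J_{\gamma A}(x_n+\gamma z)$ and $x_n=y_n+\gamma(u_n-By_n-Qy_n-z)$. So $(x_n)$ converges strongly if and only if $(y_n)$ and $(u_n)$ do. By \ref{c:i}, \ref{c:ii} and Theorem~\ref{t:suff}, this happens in every run exactly when both $M$ and $M^{-1}$ satisfy (S). If $M$ satisfies (S), its flat sequences are precisely the sequences $(p_k,a_k+Bp_k+Qp_k)$ with $a_k\in Ap_k$, $p_k\to\ox$ and $a_k\weakly\oa$. In that case, (S) for $M^{-1}$ is equivalent to the demiregularity of $A^{-1}$ at $(\oa,\ox)$.
\end{proof}

The obstruction is not caused by the reflected step. The same function $g$ also defeats the forward-backward-forward scheme on which \cite{BAC,CP} are based.

\begin{proposition}\label{p:fbf}
Let $g$ be the function constructed in Theorem~\ref{t:main}, let $M=A+B+Q$ be as in Problem~\ref{p:1}, and put $\TT=\SSS+\BB$. Let $\gamma>0$ satisfy $\chi:=\gamma(\mu_0+\|L\|+1/\beta_0)<1$. Then \eqref{e:low} holds, for all $\xx_0$ in a nonempty open set, for the iteration
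\[
\yy_n=J_{\gamma\AAA}(\xx_n-\gamma\TT\xx_n),\qquad\xx_{n+1}=\yy_n-\gamma(\TT\yy_n-\TT\xx_n).
\]
\end{proposition}
\begin{proof}
Here $(\xx_n-\xx_{n+1})/\gamma\in\MM\yy_n$ and $\|\xx_{n+1}-\yy_n\|\leq\chi\|\xx_n-\yy_n\|$. Take $\cc_n,\dd_n,\varepsilon_n,\bze_n$ from Step 5, without the term in $\beta$ in \eqref{e:near2}. Set
\[
X=\xx_n-\cc_n,\qquad X^+=\xx_{n+1}-\cc_{n+1}+\bze_n,\qquad Y=\yy_n-\cc_{n+1}.
\]
Then $\scal{X^+-X}{Y}\leq\gamma\varepsilon_{n+1}$, and $\|X^+-Y\|\leq\chi\|X-Y\|+\|\cc_{n+1}-\cc_n\|+\|\bze_n\|$. Hence
\begin{align*}
\|X^+\|^2-\|X\|^2&=2\scal{X^+-X}{Y}+\|X^+-Y\|^2-\|X-Y\|^2\\
&\leq2\gamma\varepsilon_{n+1}+\frac{(\|\cc_{n+1}-\cc_n\|+\|\bze_n\|)^2}{1-\chi^2}=:\varepsilon_n' .
\end{align*}
By induction, $\|\xx_n-\cc_n\|\leq\sum_k\|\bze_k\|+(\|\xx_0-\cc_0\|^2+\sum_k\varepsilon_k')^{1/2}$. In view of \eqref{e:Sigma}, this bound is arbitrarily small when $N$ is large and $\xx_0$ is near $\cc_0$. Since $\xx_n-\yy_n\to0$ by Tseng's theorem \cite{Tseng}, we conclude as after \eqref{e:shadow}.
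\end{proof}

\begin{remark}
\begin{enumerate}
\item The characterization is quantitative. Let $D\in[0,+\infty]$ be the supremum of $\limsup\|p_k-\ox\|$ over the sequences that are flat for $M$ at $(\ox,\ou)$. By Theorems~\ref{t:suff} and~\ref{t:main}, the supremum of $\limsup\|y_n-\ox\|$ over the runs through $(\ox,\ou)$ lies in $[D/2,D]$.
\item The same criteria govern each dual block, with $(M_j,A_j,w_{j,n},v_{j,n})$ in place of $(M,A,y_n,x_n)$ and the remaining data free. Sufficiency is Theorem~\ref{t:suff}(ii). For necessity, take $m=1$ and note that \eqref{e:alg} is invariant under exchanging the two blocks and replacing $(z,r_1,L_1)$ by $(-r_1,-z,-L_1^*)$.
\item Demiregularity of $M$ does not force $y_n\to\ox$. By Weyl's criterion, a bounded linear monotone $M$ satisfies (S) if and only if $0$ is not in the essential spectrum of $M+M^*$. A skew-adjoint isometry of $\ell^2$ violates this condition, although it has a bounded inverse and is therefore demiregular.
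\item Corollary~\ref{c:iff} concerns guarantees over all dual data. An individual problem may have strongly convergent iterates without (S), and the hypothesis on $L$ in Theorem~\ref{t:main} cannot simply be omitted. Indeed, if every $L_i$ is compact, then Theorem~\ref{t:suff} gives $u_n\to\ou$. Demiregularity of $M$ then suffices for the strong convergence of $(y_n)$ and $(x_n)$, so \cite[Corollary 3.5(i)]{VPN} is correct in that case.
\end{enumerate}
\end{remark}

\section{Application to structured minimization problems}\label{s:4}
For the convex model of \cite[Section 4]{VPN}, the criteria can be expressed through function values.

\begin{example}\label{ex:min}
Let $f\in\Gamma_0(\HH)$, and let $h\colon\HH\to\RR$ be convex with a $\beta_0^{-1}$-Lipschitzian gradient. For each $i$, let $g_i,\ell_i\in\Gamma_0(\GG_i)$, with $\ell_i$ being $\beta_i$-strongly convex. Writing $\square$ for infimal convolution, consider the problem
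\begin{equation}\label{e:min}
\underset{x\in\HH}{\text{minimize}}\quad f(x)+h(x)-\scal{x}{z}+\sum_{i=1}^m(g_i\,\square\,\ell_i)(L_ix-r_i).
\end{equation}
It corresponds to $A=\partial f$, $B=\nabla h$, $A_i=\partial g_i^*$, $B_i=\nabla\ell_i^*$, $Q=0$ and $Q_i=0$ in Problem~\ref{p:1}, and we assume that a Kuhn--Tucker point exists. The data \eqref{e:data} are of this form, with $\ell_1$ the indicator function of $\{0\}$.
\end{example}

A function $F\in\Gamma_0(\HH)$ has the \emph{Kadec--Klee property} at $\ox\in\dom F$ if $p_k\weakly\ox$ and $F(p_k)\to F(\ox)$ imply $p_k\to\ox$. Properties of this kind are a classical route to strong convergence; see, for instance, \cite{BL}.

\begin{lemma}\label{l:KK}
Let $F\in\Gamma_0(\HH)$ and $\ou\in\partial F(\ox)$. The following are equivalent:
{\rm(a)} $F$ has the Kadec--Klee property at $\ox$;
{\rm(b)} $\partial F$ satisfies {\rm(S)} at $(\ox,\ou)$;
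{\rm(c)} $\partial F$ is demiregular at $(\ox,\ou)$.
\end{lemma}
\begin{proof}
After a translation and the subtraction of an affine function, $\ox=\ou=0$ and $F\geq F(0)=0$. A flat sequence satisfies $0\leq F(p_k)\leq\scal{p_k}{u_k}\to0$, so (a) implies (b). Clearly (b) implies (c). Assume (c), and let $p_k\weakly0$ with $F(p_k)\to0$. Put $p_k'=\prox_Fp_k$ and $u_k=p_k-p_k'\in\partial F(p_k')$. Then $\|u_k\|^2/2\leq F(p_k)-F(p_k')\leq F(p_k)$, so $u_k\to0$ and $p_k'\weakly0$. By (c), $p_k'\to0$, and hence $p_k\to0$.
\end{proof}

\begin{corollary}\label{c:min}
Fix $f$, $h$, $z$, a point $(\ox,\oa)\in\gra\partial f$, and $\gamma\in\left]0,2\beta_0\right[$. Consider the runs through $(\ox,\oa+\nabla h(\ox))$ for problems of the form \eqref{e:min}.
\begin{enumerate}
\item $y_n\to\ox$ in all of them if and only if $f+h$ has the Kadec--Klee property at $\ox$.
\item $(x_n)$ converges strongly in all of them if and only if, in addition, $f^*$ has the Kadec--Klee property at $\oa$.
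\end{enumerate}
\end{corollary}
\begin{proof}
Here $M=\partial(f+h)$, $A^{-1}=\partial f^*$ and $\mu_0=0$. Apply Corollary~\ref{c:iff}, including its last sentence, and Lemma~\ref{l:KK}.
\end{proof}

\begin{example}\label{ex:net}
Let $\HH=\ell^2$, $f=\|\cdot\|_1+\frac12\|\cdot\|^2$, $h=0$ and $L=\Id$. Then $M=\partial f$ is strongly monotone. Take any $z$ and any $(\ox,\oa)\in\gra\partial f$, and put $\ov=z-\oa$. The vector $\oa-\ox\in\ell^2$ has entries $\pm1$ on the support of $\ox$, so this support is finite. It follows that $(\ox,\oa+e_k/2)\in\gra\partial f$ for large $k$. This sequence is flat, with $\rho_1=0$ and $\rho_2=1/2$.

Theorem~\ref{t:main} provides a continuous convex $g$ with the following property. For every $\gamma\in\left]0,1/2\right[$, there is a nonempty open set of starting points from which $y_n\to\ox$, while
\[
\liminf_{n\to\infty}\|x_n-(\ox-\gamma\ov)\|\geq\frac{\gamma}{4}.
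\]
Here we used $x_n=y_n+\gamma(u_n-z)$ and $u_n+w_{1,n}\to z$. This contradicts \cite[Corollary 3.5(i)]{VPN}, which asserts that $x_n\to\ox-\gamma\ov$.

A degenerate counterexample can also be read off from \cite{Guler}. If $f$ is the indicator function of $\{0\}$, then $y_n=0$ and $(w_{1,n})$ is a proximal point sequence.
\end{example}

\begin{remark}
Corollary~\ref{c:min}(i) covers functions that are nowhere uniformly convex. The norm of $\HH$ has the Kadec--Klee property everywhere. So does $\|\cdot\|_1$ on its domain in $\ell^2$, because coordinatewise convergence together with convergence of the $\ell^1$-norms implies convergence in $\ell^1$. For these $f$ and $h=0$, the sequence $(y_n)$ converges strongly in every instance of Example~\ref{ex:min} under Condition~\ref{c:1}.
\end{remark}

\begin{remark}
When $F=f+h$ is strictly convex, the hypothesis of \cite{VPN} can be weakened only by restricting it to the single subgradient $\ou$. To see this, normalize as in Lemma~\ref{l:KK}, suppose that $F$ has the Kadec--Klee property at $0$, and put $\phi(r)=\inf_{\|p\|\geq r}F(p)$. If $\phi(r)=0$ for some $r>0$, convexity gives points with $\|p_k\|=r$ and $F(p_k)\to0$. Their weak cluster points minimize $F$, so $p_k\weakly0$, which contradicts the Kadec--Klee property. Thus $\phi$ is nondecreasing and vanishes only at $0$, and
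\[
(\forall(p,u)\in\gra\partial F)\quad\scal{p-\ox}{u-\ou}\geq\phi(\|p-\ox\|).
\]
Conversely, this inequality implies (S). For strictly convex $f+h$, it is therefore necessary and sufficient for $y_n\to\ox$ in every run through $(\ox,\ou)$.
\end{remark}

\end{document}
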